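# Exact Strong Consistency Rates for the Slope in a Semi-Parametric Errors-in-Variables Model with Missing Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complete-case, imputation and regression surrogate estimators in the model $y_i=\xi_i\beta+g(t_i)+\epsilon_i$, $x_i=\xi_i+\mu_i$. The errors are independent and centred, the variance of $\mu_i$ is finite and known, the design is bounded, $g$ is Lipschitz, and responses are missing independently of the errors. Zhang and Zhang (2019) gave the almost sure rate $o(n^{-1/4})$ under moments of order $p>4$. We use slightly weaker conditions on the weights and replace their permutation condition on the design by an orthogonality condition. For identically distributed, nondegenerate errors, the three estimators of $\beta$ then satisfy a law of the iterated logarithm, with a common explicit normalization, if and only if $E\epsilon_1^2+E(\beta\mu_1)^4<\infty$. For $1\le r<2$ they have the rate $o(n^{1/r-1})$ if and only if $E|\epsilon_1|^r+E|\beta\mu_1|^{2r}<\infty$. The sufficiency statements extend to stochastically dominated errors. We also find the weakest moment condition under which $\beta$ and $g$ are both estimated at the rate $o(n^{-1/4})$ for all such designs and all weights of the size considered by Zhang and Zhang.

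*2020 Mathematics Subject Classification.* Primary 62G20; Secondary 60F15, 62G08.

*Keywords.* Partially linear model, measurement error, missing responses, law of the iterated logarithm, Marcinkiewicz–Zygmund rate.

## 1. Introduction

The subject of this paper is the semi-parametric errors-in-variables (EV) model

$$
y_i=\xi_i\beta+g(t_i)+\epsilon_i,\qquad x_i=\xi_i+\mu_i,\qquad 1\le i\le n, \tag{1.1}
$$

with nonrandom design

$$
\xi_i=h(t_i)+v_i,\qquad t_i\in[0,1]. \tag{1.2}
$$

The slope $\beta\in\mathbb R$ and the function $g$ are unknown. The covariate $\xi_i$ is seen only through $x_i$, and $y_i$ is recorded only when an indicator $\delta_i\in\{0,1\}$ equals one.

Without measurement error or missing data, (1.1) is the partially linear model of Engle et al. [4]. Speckman [17] analysed its kernel estimator, and Gao [8] proved a law of the iterated logarithm (LIL) for the slope. With measurement error, Cui and Li [2] and Liang, Härdle and Carroll [11] obtained asymptotically normal estimators. For the simple linear EV model, which involves no smoothing, Miao and Yang [14] proved an LIL, and Chen, Wen and Sung [1] gave necessary and sufficient conditions for consistency.

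For missing responses, Wang and Sun [21] developed imputation and surrogate estimators, and Liang, Wang and Carroll [12] treated error-prone covariates. The closest work is that of Zhang and Zhang [23]. Their Theorems 3.1–3.3 give the almost sure rate $o(n^{-1/4})$ for three estimators of $(\beta,g)$, assuming bounded moments of some order $p>4$ for both errors. Zhang and Xiao [22] studied strong rates in a heteroscedastic version of the model.

We keep the estimators of [23] and determine the exact rates for $\beta$. Under the assumptions of Section 2, and for identically distributed errors, the answer is the same for all three estimators.

| Almost sure order of $\hat\beta-\beta$ | Necessary and sufficient condition |
|---|---|
| $O(\sqrt{\log\log n/n})$ | $E\epsilon_1^2+E(\beta\mu_1)^4<\infty$ |
| $o(n^{1/r-1})$, $1\le r<2$ | $E\lvert\epsilon_1\rvert^r+E\lvert\beta\mu_1\rvert^{2r}<\infty$ |
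| in particular, $o(n^{-1/4})$ | $E\lvert\epsilon_1\rvert^{4/3}+E\lvert\beta\mu_1\rvert^{8/3}<\infty$ |

In the first row we also find the exact constant. We are not aware of an earlier characterization of this kind for (1.1), even with complete data. One design assumption of [23] has to be repaired for any such theorem to be both true and nonvacuous, as Remark 2.2 explains.

The main difficulty is that the weights at different sample sizes need not be related. The remainders are therefore triangular arrays of linear and quadratic forms, and maximal inequalities over $n$ are unavailable. We show that they are nevertheless $o(\sqrt n)$ almost surely under second moments alone, and we give a corresponding bound when $\epsilon_i$ has infinite variance. Each estimator of $\beta$ then reduces to a single sum of independent variables.

Section 2 contains the assumptions, Section 3 the results and Section 4 examples. Lemmas are stated in Section 5, and the theorems and lemmas are proved in Section 6.

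## 2. Assumptions

The points $t_i$ may depend on $n$, while $v_i,\delta_i,\epsilon_i,\mu_i$ do not. Let $W^c_{nj}(t)$ and $W_{nj}(t)$ be weight functions determined by the design and the $\delta_i$. Put

$$
p(t)=(\delta_jW^c_{nj}(t))_{j\le n},\qquad w(t)=(W_{nj}(t))_{j\le n}.
$$

Let $P$ and $W$ be the matrices with $i$th rows $p(t_i)^T$ and $w(t_i)^T$. Write $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ and $N=\sum_{i\le n}\delta_i$. Symbols without an index denote vectors in $\mathbb R^n$, so that $g=(g(t_i))_{i\le n}$. Set $\tilde g=(I-W)g$ and $\tilde g^c=(I-P)g$, and likewise for $h$.

A sequence $(X_i)$ is *dominated* by $X^*\ge0$ if $\Pr(|X_i|>s)\le\Pr(X^*>s)$ for all $i$ and $s$. Conditions involving the $\delta_i$ are required almost surely (a.s.).

**(B0)** The variables $\epsilon_1,\mu_1,\epsilon_2,\mu_2,\dots$ are independent, centred, and jointly independent of $(\delta_i)$. The variance $E\mu_i^2=\Xi^2>0$ is known. The sequences $(\epsilon_i)$ and $(\mu_i)$ are dominated by independent variables $\epsilon^*$ and $\mu^*$ with $E\epsilon^*<\infty$ and $E\mu^{*2}<\infty$.

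**(B1)** $\bar v=\sup_i|v_i|<\infty$ and $n^{-1}\sum_{i\le n}\delta_iv_i^2\to\Sigma_1>0$.

**(B2)** The functions $g$ and $h$ are Lipschitz on $[0,1]$.

**(B3)** For $V=P$ and $V=W$, the rows of $V$ sum to one, its absolute row and column sums are uniformly bounded, and

$$
\max_{i,j}|V_{ij}|=o(n^{-1/2}),\qquad \max_i\sum_j|V_{ij}||t_i-t_j|=o(n^{-1/4}).
$$

**(B4)** (i) The vectors $Wv$, $W^Tv$, $Pv$, $P^Tv$ and $P^T\Delta v$ have $\ell_1$-norm $O(n^{3/4})$.

(ii) The numbers $v^T\tilde g$, $v^T\tilde g^c$ and $v^T\Delta\tilde g^c$ are $o(n^{1/2})$.

The last condition is used only for estimating $g$.

**(B5)** $T_n\subset[0,1]$ is a nonrandom set of polynomially bounded cardinality containing $t_1,\dots,t_n$. For $a=p(t)$ and $a=w(t)$, uniformly in $t\in T_n$,

$$
\sum_ja_j=1,\quad \|a\|_1=O(1),\quad \|a\|_\infty=O(m_n),\quad \sum_j|a_j||t-t_j|=O(b_n).
$$

In the *i.i.d. case*, each error sequence is identically distributed, and we take $\epsilon^*=|\epsilon_1|$ and $\mu^*=|\mu_1|$.

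**Remark 2.1.** Conditions (B0)–(B3) follow from (A0)–(A4) of [23], where, as in the proofs there, the weights are understood to be nonnegative and to sum to one. Bounded moments of order $p>4$ give dominating variables with finite fourth moments. The weight conditions of [23], imposed at the points of $T_n$, give (B5) with $m_n=o(n^{-1/2}/\log n)$ and $b_n=o(n^{-1/4})$.

**Remark 2.2.** Condition (B4) says that $v$ is nearly orthogonal to smooth trends, in the spirit of Speckman's conditions [17]. In its place, [23] assumes, following [9], that

$$
\max_{m\le n}\Big|\sum_{i\le m}v_{j_i}\Big|=O(\sqrt n\log n) \tag{2.1}
$$

for a permutation $(j_i)$. The proofs there apply (2.1) to permutations that depend on the weights.

If (2.1) is required for all permutations, sorting the $v_i$ by sign gives $\|v\|_1=O(\sqrt n\log n)$. This implies (B4), but it contradicts (B1), which [23] also assumes.

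If (2.1) is required for only one permutation, $\beta$ need not be identifiable. Let $t_i$ alternate between $0$ and $1$, take $h=0$, $v_i=2t_i-1$ and $\delta_i=1$, and average over equal values of $t_i$. Then $(\beta,g(t))$ and $(\beta+1,g(t)-2t+1)$ generate the same data.

A replacement for (2.1) is therefore needed. Section 4 verifies (B4) for both random and deterministic designs.

## 3. Main Results

We first write the estimators of [23] in matrix form. Put

$$
L=(I-P)^T\Delta(I-P),\qquad M=(I-W)^T(I-W),\qquad D_c=x^TLx-N\Xi^2 .
$$

The complete-case estimators are

$$
\hat\beta_c=x^TLy/D_c,\qquad \hat g^c(t)=p(t)^T(y-x\hat\beta_c). \tag{3.1}
$$

The surrogate and imputed responses are

$$
U^R=x\hat\beta_c+P(y-x\hat\beta_c),\qquad U^I=\Delta y+(I-\Delta)U^R.
$$

They give

$$
\hat\beta_I=\frac{x^TMU^I}{x^TMx-N\Xi^2},\qquad \hat g^I(t)=w(t)^T(U^I-x\hat\beta_I), \tag{3.2}
$$

$$
\hat\beta_R=\frac{x^TMU^R}{x^TMx},\qquad \hat g^R(t)=w(t)^T(U^R-x\hat\beta_R). \tag{3.3}
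$$

Missing responses have coefficient zero in these formulas. By Lemma 5.5, the denominators are a.s. positive for large $n$. Below, $(\hat\beta,\hat g)$ is any one of the three pairs.

Call a positive sequence $(c_n)$ *regular* if $c_n/\sqrt n$ is nondecreasing and $c_n/n$ is nonincreasing. Define

$$
S_n=\sum_{i=1}^nZ_i,\qquad Z_i=\delta_i\{(v_i+\mu_i)(\epsilon_i-\beta\mu_i)+\beta\Xi^2\}.
$$

**Theorem 3.1.** *Assume (B0)–(B4), and let $(c_n)$ be regular.*

*(a) If $\sum_n\Pr(\epsilon^*>c_n)<\infty$, then*

$$
\hat\beta-\beta=(1+o(1))\frac{S_n}{n\Sigma_1}+o\Big(\frac{c_n}{n}\Big)\quad\text{a.s.} \tag{3.4}
$$

*In particular, the last term is $o(n^{-1/2})$ if $E\epsilon^{*2}<\infty$.*

*(b) In the i.i.d. case, if $\sum_n\Pr(|\epsilon_1|>c_n)$ or $\sum_n\Pr(|\beta|\mu_1^2>c_n)$ diverges, then*

$$
\limsup_{n\to\infty} n|\hat\beta-\beta|/c_n=\infty\quad\text{a.s.}
$$

**Theorem 3.2.** *Assume (B0)–(B4).*

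*(a) Let $E\epsilon^{*2}+E(\beta\mu^*)^4<\infty$ and $\inf_iE\epsilon_i^2>0$, and put*

$$
s_n^2=\sum_{i=1}^n\delta_i\{(v_i^2+\Xi^2)E\epsilon_i^2+\operatorname{Var}(\beta v_i\mu_i+\beta\mu_i^2)\}.
$$

*Then, almost surely, $s_n^2\asymp n$ and, for either sign,*

$$
\limsup_{n\to\infty}\ \pm\frac{n\Sigma_1(\hat\beta-\beta)}{\sqrt{2s_n^2\log\log n}}=1. \tag{3.5}
$$

*Moreover, $\hat\beta_I-\hat\beta_c$ and $\hat\beta_R-\hat\beta_c$ are $o(n^{-1/2})$ a.s.*

*(b) Under the conditions of (a), in the i.i.d. case with $E\epsilon_1^2=\sigma^2$ and $N/n\to\pi$ a.s.,*

$$
\limsup_{n\to\infty}\ \pm\sqrt{\frac{n}{2\log\log n}}\,(\hat\beta-\beta)
=\frac{\{\Sigma_1(\sigma^2+\beta^2\Xi^2)+\pi(\sigma^2\Xi^2+\operatorname{Var}(\beta\mu_1^2))\}^{1/2}}{\Sigma_1}\quad\text{a.s.}
$$

*(c) In the i.i.d. case, if $E\epsilon_1^2+E(\beta\mu_1)^4=\infty$, then $\limsup_n\sqrt{n/\log\log n}\,|\hat\beta-\beta|=\infty$ a.s.*

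Thus, under the conditions of (a), filling in the missing responses has no first-order effect on the estimator of the slope.

**Theorem 3.3.** *Assume (B0)–(B4), and let $1\le r<2$. If $E\epsilon^{*r}+E|\beta\mu^*|^{2r}<\infty$, then*

$$
\hat\beta-\beta=o(n^{1/r-1})\quad\text{a.s.}
$$

*In the i.i.d. case, if this moment condition fails, then $\limsup_n n^{1-1/r}|\hat\beta-\beta|=\infty$ a.s.*

For the nonparametric component, let $\phi(s)=s^4/\log^4(e+s)$ and $\eta^*=\epsilon^*+|\beta|\mu^*$.

**Theorem 3.4.** *(a) Assume (B0)–(B5) with $m_n=o(n^{-1/2}/\log n)$ and $b_n=o(n^{-1/4})$. If $E\phi(\eta^*)<\infty$, then*

$$
|\hat\beta-\beta|+\max_{t\in T_n}|\hat g(t)-g(t)|=o(n^{-1/4})\quad\text{a.s.}
$$

*(b) Let the errors be i.i.d. and satisfy (B0), with $E\phi(\eta^*)=\infty$. Then $g$, the design, the indicators and the weights can be chosen so that all other conditions of (a) hold, $1\in T_n$, and*

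$$
\limsup_{n\to\infty} n^{1/4}\big(|\hat\beta-\beta|+|\hat g(1)-g(1)|\big)\ge1\quad\text{a.s.}
$$

*(c) Assume (B0)–(B5) with $b_n=(\log n/n)^{1/3}$ and $m_n=1/(nb_n)$. If $E\eta^{*3}<\infty$, then*

$$
\max_{t\in T_n}|\hat g(t)-g(t)|=O\big((\log n/n)^{1/3}\big)\quad\text{a.s.}
$$

The rate in (c) is the classical optimal uniform rate for Lipschitz regression (Stone [18]).

## 4. Examples

### 4.1. Random designs and arbitrary weights

Let the $v_i$ be independent, centred, uniformly bounded, and independent of the indicators and errors. Let the weights not depend on $v$, and assume (B2) and (B3). Then (B4) holds for almost every realization of $(v_i)$.

Indeed, let $B$ be one of the five matrices in (B4)(i). Its rows have Euclidean norm $o(n^{-1/4})$, so $E\|Bv\|_1=o(n^{3/4})$. Changing one $v_i$ changes $\|Bv\|_1$ by $O(1)$. The bounded differences inequality therefore gives $\Pr(\|Bv\|_1>n^{3/4})\le e^{-c\sqrt n}$ for large $n$.

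For $a=\tilde g$, $\tilde g^c$ or $\Delta\tilde g^c$, we have $\|a\|_2^2=o(\sqrt n)$. Hoeffding's inequality gives $\Pr(|v^Ta|>n^{1/3})\le2e^{-cn^{1/6}}$. Both bounds are summable.

### 4.2. Deterministic designs and kernel weights

Let $t_i=i/n$ and assume (B2). Let $K\ge0$ be Lipschitz and supported in $[-1,1]$, with $K(0)>0$. Put

$$
W^c_{nj}(t)=\frac{K((t-t_j)/a_n)}{\sum_l\delta_lK((t-t_l)/a_n)},\qquad n^{-1/2}\log n\le a_n=o(n^{-1/4}).
$$

Define $W_{nj}$ likewise without the $\delta_l$, possibly with another such kernel and bandwidth. Suppose that, for all intervals of integers $J\subset[1,n]$ and all large $n$,

$$
\Big|\sum_{J}v_i\Big|+\Big|\sum_J\delta_iv_i\Big|\le C\sqrt{|J|\log n},\qquad \sum_J\delta_i\ge |J|/C\ \text{ if }|J|\ge\sqrt n. \tag{4.1}
$$

For instance, if $v_i=\sin i$ and the $\delta_i$ are i.i.d. with positive mean, then (B1) holds a.s., and so does (4.1) by Hoeffding's inequality.

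Put $k=na_n$. The denominator of $W^c_{nj}(t)$ is of exact order $k$, uniformly in $t$. This gives the bounds in (B3), and those in (B5) with $m_n=1/k$ and $b_n=a_n$.

The number $W^c_{nj}(t_i)$ vanishes for $|i-j|>k$ and changes by $O(k^{-2})$ when $i$ or $j$ changes by one. By summation by parts and (4.1), all entries of $Pv$, $P^Tv$ and $P^T\Delta v$ are $O(\sqrt{\log n/k})=O(n^{-1/4})$. Also $\tilde g_i^c=O(k/n)$, and

$$
\tilde g^c_{i+1}-\tilde g^c_i=g(t_{i+1})-g(t_i)-\sum_j(P_{i+1,j}-P_{ij})\{g(t_j)-g(t_i)\}=O(1/n).
$$

Summation by parts on each of $O(n/k)$ blocks of length at most $k$ shows that $v^T\tilde g^c$ and $v^T\Delta\tilde g^c$ are $O(\sqrt{k\log n})=o(\sqrt n)$. The same argument applies to $W$, so (B4) holds.

### 4.3. Block averages and the sharpness of (B3)

Take $\delta_i=1$, $t_i=i/n$ and $v_i=(-1)^i$. Divide $\{1,\dots,n\}$ into consecutive blocks with lengths in $[k_n,2k_n]$, where $k_n\ge\sqrt n$. Let $P=W$ be the orthogonal projection that averages within blocks. Then $\|Pv\|_1\le n/k_n$, and summation by parts within blocks gives $v^T\tilde g=O(1)$. Thus (B4) holds. Condition (B3) holds exactly when $k_n/\sqrt n\to\infty$ and $k_n/n^{3/4}\to0$.

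Now let $g(t)=h(t)=t$ and $\beta=1$, take standard normal errors, and put $\eta=\epsilon-\mu$. Direct expansion gives

$$
D_c(\hat\beta_c-\beta)-S_n=\|\tilde g\|_2^2+v^T\tilde g+\tilde g^T\epsilon-v^TP\eta-\mu^TP\eta .
$$

The mean of this expression is $\|\tilde g\|_2^2+\operatorname{tr}P+O(1)\asymp k_n^2/n+n/k_n$, and its variance is $O(k_n^2/n+n/k_n)$. For $k_n=\lceil n^{1/2}\rceil$ or $k_n=\lceil n^{3/4}\rceil$, it is therefore of exact order $\sqrt n$ in probability.

Since $D_c/n\to1$ in probability and $S_n/\sqrt n$ is tight, (3.4) with $c_n=\sqrt n$ fails in both cases. Hence neither $o$ in (B3) can be replaced by $O$ in Theorem 3.1.

## 5. Preliminary Lemmas

From now on we condition on $(\delta_i)$, which is permitted by (B0) and Fubini's theorem. The weights are then nonrandom, and (B1) gives

$$
\pi_0:=\liminf_n N/n\ge\Sigma_1/\bar v^2>0.
$$

The letter $C$ denotes a constant that may change from line to line. The first lemma is classical.

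**Lemma 5.1.** *Let $X_i$ be independent, centred and dominated by $X^*$.*

*(a) (Kolmogorov and Marcinkiewicz–Zygmund [13], in the standard dominated form.) If $1\le r<2$ and $EX^{*r}<\infty$, then $\sum_{i\le n}X_i=o(n^{1/r})$ a.s.*

*(b) (Hartman–Wintner [10].) If $EX^{*2}<\infty$ and $B_n=\sum_{i\le n}EX_i^2$ satisfies $\liminf B_n/n>0$, then $\limsup\pm\sum_{i\le n}X_i/\sqrt{2B_n\log\log B_n}=1$ a.s.*

The next lemma collects truncation estimates of a type that goes back to Feller [5]; see also Einmahl and Li [3].

**Lemma 5.2.** *(a) For regular $(c_n)$ and $X^*\ge0$, the convergence of $\sum_n\Pr(X^*>\theta c_n)$ does not depend on $\theta>0$. If the series converges, then*

$$
E\min(X^*,\theta c_n)^2=O(c_n^2/n),\qquad EX^*\mathbf 1\{X^*>\theta c_n\}=O(c_n/n).
$$

*(b) A divergent series with nonnegative nonincreasing terms still diverges when restricted to a set of positive lower density.*

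We use three terms for sequences of vectors and matrices.

- Vectors $a\in\mathbb R^n$ are *thin* if $\|a\|_\infty=O(1)$ and $\|a\|_1=O(n^{9/10})$. They then satisfy $\|a\|_2=O(n^{9/20})$.
- Nonrandom $n\times n$ matrices are *stable* if their absolute row and column sums are uniformly bounded.
- Stable matrices are *diffuse* if their entries are uniformly $o(n^{-1/2})$.

Stable matrices preserve thinness. The product of a stable and a diffuse matrix, in either order, is diffuse.

The next lemma is related to strong laws for weighted sums such as Thrum's [20], but it allows predictable coefficients. Its proof uses the exponential supermartingale method of Freedman [7].

**Lemma 5.3.** *Let $(\mathcal F_i)_{i\ge0}$ be a filtration. Let $X_i$ be centred, $\mathcal F_i$-measurable, independent of $\mathcal F_{i-1}$ and dominated by $X^*$. Suppose that $\sum_n\Pr(X^*>c_n)<\infty$ for a regular sequence $(c_n)$. For each $n$, let $\mathcal V_n$ be a list, of nonrandom length $O(n^\kappa)$, of random vectors $a\in\mathbb R^n$ with $a_i$ measurable with respect to $\mathcal F_{i-1}$. If these vectors are a.s. uniformly thin, then*

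$$
\max_{a\in\mathcal V_n}|a^TX|=o(c_n)\quad\text{a.s.}
$$

**Lemma 5.4.** *Assume (B0), and let $A$ be diffuse. The following hold almost surely.*

*(a) $\|A\mu\|_\infty\to0$, and $A\mu$ is thin.*

*(b) $\mu^TA\mu=o(\sqrt n)$.*

*(c) If $(c_n)$ is regular and $\sum_n\Pr(\epsilon^*>c_n)<\infty$, then $\mu^TA\epsilon=o(c_n)$.*

To treat (3.2) and (3.3) together, put $\iota=1$ for imputation and $\iota=0$ for the surrogate method, and write $\hat\beta_*,\hat g^*,U$ for the corresponding quantities. Define

$$
F=I-\iota\Delta,\qquad Q=I-F(I-P)=\iota\Delta+FP,\qquad \Gamma=MQ-\iota L,
$$

$$
D_*=x^TMx-\iota N\Xi^2,\qquad G=x^TMF(I-P)x,\qquad H=G+\iota D_c-D_* .
$$

**Lemma 5.5.** *Assume (B0)–(B4).*

*(a) For $A=L-\Delta$ and $A=\Gamma$, the matrix $A$ is diffuse and $A^Tv$ is thin.*

*(b) For $B=L$ and $B=\Gamma$, the vectors $Bg$ and $B^Th$ are thin, and $\xi^TBg=o(\sqrt n)$.*

*(c) Almost surely, $D_c/n\to\Sigma_1$, $H=O(n^{19/20})$ and*

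$$
D_*=\sum_{i\le n}\{v_i^2+(1-\iota\delta_i)\Xi^2\}+o(n)\asymp n .
$$

**Lemma 5.6.** *Let $X_i$ be i.i.d., and let $Y_n=\zeta_n+\sum_{i\le n}\alpha_{ni}X_i$ with nonrandom $\zeta_n$ and $\alpha_{ni}$. If $\lambda_n>0$ and*

$$
\sum_n\Pr(|\alpha_{nn}||X_1-X_2|>2\lambda_n)=\infty,
$$

*then $|Y_n|>\lambda_n$ infinitely often a.s.*

The last lemma uses a two-level truncation of the kind familiar from Fuk–Nagaev inequalities [15].

**Lemma 5.7.** *Let $X_i$ be independent, centred and dominated by $X^*$. Suppose that $\sum_n\Pr(X^*>q_n)<\infty$, where $q_n=n^{1/p}(\log n)^s$, $p>2$ and $s\ge0$. Let $\mathcal V_n$ consist of $O(n^\kappa)$ nonrandom vectors with $\|a\|_1\le C$ and $\|a\|_\infty\le Cm_n$, where $m_n\ge n^{-3/4}$ for large $n$. Then*

$$
\max_{a\in\mathcal V_n}|a^TX|=O\big(\sqrt{m_n\log n}+m_nq_n\big)\quad\text{a.s.}
$$

## 6. Proof of Main Results and Lemmas

Write

$$
u=v+\mu,\quad \eta=\epsilon-\beta\mu,\quad z=g+\eta,\quad d_c=\hat\beta_c-\beta,\quad d_*=\hat\beta_*-\beta.
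$$

Then $y=x\beta+z$, and

$$
U=y-F(I-P)(y-x\hat\beta_c)=x\beta+Qz+F(I-P)x\,d_c. \tag{6.1}
$$

Consequently $D_*d_*=x^TMQz+Gd_c+\iota N\beta\Xi^2$. Together with (3.1), this gives the identities

$$
D_cd_c=x^TLz+N\beta\Xi^2,\qquad D_*(d_*-d_c)=x^T\Gamma z+Hd_c. \tag{6.2}
$$

Order relations between random quantities below hold almost surely.

**Proof of Theorem 3.1(a).** Apply Lemma 5.3 to $\mu$ with the sequence $\sqrt n$, and to $\epsilon$ with the sequence $c_n$. Since $\sqrt n=O(c_n)$, every nonrandom thin $a$ satisfies $a^T\mu=o(\sqrt n)$ and $a^T\eta=o(c_n)$. For $B=L$ or $B=\Gamma$, Lemma 5.5(b) therefore gives

$$
x^TBz=\xi^TBg+\mu^TBg+(B^Th)^T\eta+u^TB\eta=u^TB\eta+o(c_n).
$$

For $A=L-\Delta$ or $A=\Gamma$, Lemmas 5.4 and 5.5(a) give

$$
u^TA\eta=(A^Tv)^T\eta+\mu^TA\epsilon-\beta\mu^TA\mu=o(c_n).
$$

Thus $x^TLz=u^T\Delta\eta+o(c_n)$ and $x^T\Gamma z=o(c_n)$. Since $S_n=u^T\Delta\eta+N\beta\Xi^2$, (6.2) and Lemma 5.5(c) yield

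$$
D_cd_c=S_n+o(c_n),\qquad d_*-d_c=o(c_n/n)+O(n^{-1/20}|d_c|). \tag{6.3}
$$

These relations and $D_c/n\to\Sigma_1$ prove (3.4). ∎

**Proof of Theorem 3.1(b).**

*Step 1.* Suppose that $\sum_n\Pr(|\epsilon_1|>c_n)=\infty$. By (6.2), $\hat\beta-\beta$ is an affine function of $\epsilon_1,\dots,\epsilon_n$ whose coefficients depend only on $\mu$. The coefficients of $\epsilon_n$ in $d_c$ and $d_*$ are

$$
\alpha_n^c=\frac{(Lx)_n}{D_c},\qquad \alpha_n^*=\Big(1+\frac H{D_*}\Big)\alpha_n^c+\frac{(\Gamma^Tx)_n}{D_*}.
$$

By Lemma 5.4(a),

$$
(Lx)_n=\delta_n\mu_n+(L\xi)_n+o(1),\qquad (\Gamma^Tx)_n=(\Gamma^T\xi)_n+o(1).
$$

The terms involving $\xi$ are nonrandom and bounded. By Lemma 5.5(c), either coefficient $\alpha_n$ therefore satisfies

$$
n\Sigma_1\alpha_n=\delta_n\mu_n+\kappa_n+o(1+|\mu_n|) \tag{6.4}
$$

for a bounded nonrandom sequence $(\kappa_n)$.

For all real $b$, we have $2\Pr(|\mu_1+b|>a)\ge\Pr(|\mu_1-\mu_2|>2a)$. Since $\mu_1$ is nondegenerate, there is an $a>0$ with

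$$
\inf_b\Pr(|\mu_1+b|>a,\ |\mu_1|\le1/a)\ge a.
$$

By the strong law for independent indicators, the set

$$
\mathcal N=\{n:\delta_n=1,\ |\mu_n+\kappa_n|>a,\ |\mu_n|\le1/a\}
$$

has lower density at least $a\pi_0$. By (6.4), $|\alpha_n|\ge a/(2n\Sigma_1)$ for all large $n\in\mathcal N$.

For large $s$, $\Pr(|\epsilon_1-\epsilon_2|>s)\ge\frac12\Pr(|\epsilon_1|>2s)$. Lemma 5.2 thus shows that, for every integer $k\ge1$,

$$
\sum_{n\in\mathcal N}\Pr(|\epsilon_1-\epsilon_2|>4k\Sigma_1c_n/a)=\infty.
$$

Condition on $(\mu_i)$ and apply Lemma 5.6 with $\lambda_n=kc_n/n$. It gives $|\hat\beta-\beta|>kc_n/n$ infinitely often, for every $k$.

*Step 2.* Suppose that the first series converges and the second diverges, so that $\beta\ne0$. Choose $k_0$ with $\Pr(|\epsilon_1|\le k_0)\ge1/2$. For each $k$, the events

$$
\{\delta_n=1,\ |\epsilon_n|\le k_0,\ |\beta|\mu_n^2>kc_n\}
$$

are independent, and their probabilities have infinite sum by Lemma 5.2. Hence infinitely many of them occur. On such an event, $|Z_n|\ge kc_n/2$ if $n$ is large. Since $Z_n=S_n-S_{n-1}$ and $c_n$ increases, $\limsup|S_n|/c_n=\infty$. Part (a) completes the proof. ∎

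**Proof of Theorem 3.2(a) and (b).** The $Z_i$ are independent, centred and dominated by

$$
Z^*=(\bar v+\mu^*)(\epsilon^*+|\beta|\mu^*)+|\beta|\Xi^2.
$$

Since $\epsilon^*$ and $\mu^*$ are independent and $E\mu^{*2}<\infty$,

$$
E\epsilon^{*r}+E|\beta\mu^*|^{2r}<\infty\ \Longrightarrow\ EZ^{*r}<\infty\qquad(1\le r\le2). \tag{6.5}
$$

The variables $(v_i+\mu_i)\epsilon_i$ and $\beta(v_i+\mu_i)\mu_i$ are uncorrelated, so $\operatorname{Var}S_n=s_n^2$. Moreover, $N\Xi^2\inf_iE\epsilon_i^2\le s_n^2\le nEZ^{*2}$. Lemma 5.1(b) and (3.4) with $c_n=\sqrt n$ give (3.5). In particular, $d_c=O(\sqrt{\log\log n/n})$, and (6.3) gives $d_*-d_c=o(n^{-1/2})$.

For (b), the rows of $P$ sum to one, so

$$
\Big|\sum_{i\le n}\delta_iv_i\Big|\le\|P^T\Delta v\|_1=o(n).
$$

Expanding the variance in $s_n^2$ now shows that $s_n^2/n$ converges to the expression in braces. ∎

**Proof of Theorem 3.2(c).** Let $c_n=\{n\log\log(n\vee16)\}^{1/2}$, which is regular. If $\sum_n\Pr(|\epsilon_1|>c_n)=\infty$, apply Theorem 3.1(b). Otherwise (3.4) holds, and it suffices to show that $\Lambda=\limsup|S_n|/c_n$ is infinite. By the zero–one law, $\Lambda$ is a.s. constant. Suppose that it is finite. We adapt the symmetrization argument for Strassen's converse to the LIL [19]; see Feller [6].

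Put $X_i=(\epsilon_i,\mu_i)$, let $(X_i')$ be an independent copy of this sequence, and set $f_a(e,m)=(a+m)(e-\beta m)$. For a fixed integer $k$, define

$$
Y_i=\delta_i\{f_{v_i}(X_i)-f_{v_i}(X_i')\},\qquad J_i=\mathbf 1\{\|X_i\|_2\le k,\ \|X'_i\|_2\le k\}.
$$

Then $\limsup|\sum_{i\le n}Y_i|/c_n\le2\Lambda$. Exchanging $X_i$ and $X_i'$ whenever $J_i=0$ preserves their joint law. Hence $((2J_i-1)Y_i)$ has the same law as $(Y_i)$. Averaging these two sequences gives

$$
\limsup_n\Big|\sum_{i\le n}J_iY_i\Big|\Big/c_n\le2\Lambda. \tag{6.6}
$$

The $J_iY_i$ are independent, symmetric and uniformly bounded. Their variances are $\delta_i\psi_k(v_i)$, where

$$
\psi_k(a)=EJ_1\{f_a(X_1)-f_a(X_1')\}^2
$$

is continuous in $a$. By hypothesis, for every $a$,

$$
Ef_a(X_1)^2=(a^2+\Xi^2)E\epsilon_1^2+E\{\beta\mu_1(a+\mu_1)\}^2=\infty.
$$

Thus $\psi_k(a)\uparrow\infty$ as $k\to\infty$. By compactness, $\psi_k^-:=\min_{|a|\le\bar v}\psi_k(a)\to\infty$. Lemma 5.1(b) and (6.6) give $2\Lambda\ge(2\pi_0\psi_k^-)^{1/2}$ for all large $k$, a contradiction. ∎

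**Proof of Theorem 3.3.** Take $c_n=n^{1/r}$. Under the moment condition, (6.5) and Lemma 5.1(a) give $S_n=o(c_n)$, and (3.4) gives the rate. If the condition fails in the i.i.d. case, one of the series in Theorem 3.1(b) diverges. ∎

**Proof of Theorem 3.4(a) and (c).** By (3.1) and (6.1), writing $p=p(t)$ and $w=w(t)$,

$$
\hat g^c(t)-g(t)=\{p^Tg-g(t)\}+p^T\eta-p^Tx\,d_c,
$$

$$
\hat g^*(t)-g(t)=\{w^Tg-g(t)-w^TF\tilde g^c\}+(Q^Tw)^T\eta+w^TF(I-P)x\,d_c-w^Tx\,d_* .
$$

The terms in braces are $O(b_n)$, uniformly on $T_n$.

Each vector $a$ among $p$, $w$, $Q^Tw$ and $(I-P)^TFw$ satisfies $\|a\|_1=O(1)$ and $\|a\|_\infty=O(m_n)$. Hence $\sqrt n\,a$ is thin, and Lemma 5.3 gives $a^T\mu=o(1)$ uniformly. It follows that $a^Tx=O(1)$ uniformly.

We may assume $m_n\ge n^{-3/4}$ for large $n$, enlarging $m_n$ in (a) if necessary. If $q_n$ is as in Lemma 5.7 and $\sum_n\Pr(\eta^*>q_n)<\infty$, we obtain

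$$
\max_{t\in T_n}|\hat g(t)-g(t)|=O\big(b_n+\sqrt{m_n\log n}+m_nq_n+|d_c|+|\hat\beta-\beta|\big). \tag{6.7}
$$

For (a), take $q_n=n^{1/4}\log n$. Since $\phi$ is increasing and $\phi(kq_n)\asymp n$, for every $X\ge0$ and $k>0$,

$$
E\phi(X)<\infty\iff\sum_n\Pr(X>kq_n)<\infty. \tag{6.8}
$$

So (6.7) applies. Its first three terms are $o(n^{-1/4})$ by assumption, and the last two are $o(n^{-1/4})$ by Theorem 3.3 with $r=4/3$.

For (c), take $q_n=n^{1/3}$ and use Theorem 3.3 with $r=3/2$. ∎

**Proof of Theorem 3.4(b).** We have $\phi(s+s')\le8\{\phi(s)+\phi(s')\}$. By Fubini's theorem, a finite sum of independent variables therefore has a finite $\phi$-moment only if each summand does. Hence $E\phi(|\eta_1-\eta_2|)=\infty$. By (6.8) and a diagonal choice, there is a sequence $\omega_n\to\infty$ with $\omega_n=O(\log n)$ and

$$
\sum_n\Pr(|\eta_1-\eta_2|>\omega_nn^{1/4}\log n)=\infty.
$$

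Use the block design of Section 4.3, with $g=h=0$, $T_n=\{t_1,\dots,t_n\}$ and $k_n=\lfloor\omega_n\sqrt n\log n/4\rfloor$ for large $n$. All other conditions of (a) hold.

Since $\Delta=I$ and $P=W$ is a projection, the three pairs of estimators coincide. With bars denoting averages over the last block,

$$
\hat g(1)=\bar\eta-\bar x(\hat\beta-\beta).
$$

Here $\bar x\to0$, by Lemma 5.4(a) and the alternation of the $v_i$. The coefficient of $\eta_n$ in $\bar\eta$ is at least $1/(2k_n)$. Lemma 5.6 therefore gives $|\bar\eta|>n^{-1/4}$ infinitely often, which proves the claim. ∎

**Proof of Lemma 5.2.** (a) Choose an integer $k\ge\theta^{-2}$. Regularity gives $\theta c_n\ge c_{\lfloor n/k\rfloor}$ for $n\ge k$, so convergence for $c_n$ implies convergence for $\theta c_n$. Since $(\theta c_n)$ is also regular, the converse follows, and we may take $\theta=1$ in the remaining claims.

Let $\nu=\min\{m\ge1:X^*\le c_m\}$. Then $E\nu=1+\sum_m\Pr(X^*>c_m)<\infty$. On $\{\nu\le n\}$, we have $X^{*2}\le c_\nu^2\le\nu c_n^2/n$. On $\{\nu>n\}$, we have $c_n^2\le\nu c_n^2/n$ and $X^*\le c_\nu\le\nu c_n/n$. Taking expectations gives both bounds.

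(b) The counting function of the set is at least $cn-C$ for some $c>0$. If the terms are $a_n$, summation by parts bounds the restricted partial sum below by $c\sum_{n\le m}a_n-Ca_1$. ∎

**Proof of Lemma 5.3.** For an integer $K$, replace $a_i$ by

$$
a_i\mathbf 1\Big\{|a_i|\le K,\ \sum_{j\le i}|a_j|\le Kn^{9/10}\Big\}.
$$

The new coefficients are predictable. Almost surely, for some $K$, no coefficient is changed for any $n$. After dividing by $K$, we may therefore assume that $\|a\|_\infty\le1$ and $\|a\|_1\le n^{9/10}$ hold surely.

Fix $\theta>0$ and put $X_{ni}=X_i\mathbf 1\{|X_i|\le\theta c_n\}$. By Lemma 5.2 and the Borel–Cantelli lemma, $|X_i|\le\theta c_i$ for all but finitely many $i$. Since $c_n\uparrow\infty$, it follows that $X_{ni}=X_i$ for all $i\le n$ once $n$ is large. Since $EX_i=0$, Lemma 5.2 also gives

$$
\Big|\sum_ia_iEX_{ni}\Big|\le C_\theta n^{-1/10}c_n. \tag{6.9}
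$$

The variables $Y_i=a_i(X_{ni}-EX_{ni})/(2\theta c_n)$ are martingale differences with $|Y_i|\le1$. By Lemma 5.2,

$$
\sum_{i\le n}E(Y_i^2\mid\mathcal F_{i-1})\le C_\theta n^{-1}\|a\|_2^2\le C_\theta n^{-1/10}.
$$

For $s\ge0$ and $|y|\le1$, we have $e^{sy}\le1+sy+e^sy^2$. Hence

$$
\exp\Big\{\pm s\sum_{i\le m}Y_i-e^s\sum_{i\le m}E(Y_i^2\mid\mathcal F_{i-1})\Big\},\qquad m\le n,
$$

is a supermartingale. Taking $s=(\log n)/10$ and $k=10(\kappa+2)$, we obtain

$$
\Pr\Big(\Big|\sum_{i\le n}Y_i\Big|>k\Big)\le2e^{C_\theta}n^{-\kappa-2}.
$$

A union bound over $\mathcal V_n$, the Borel–Cantelli lemma and (6.9) give

$$
\limsup_n\max_{a\in\mathcal V_n}|a^TX|/c_n\le2k\theta.
$$

The constant $k$ does not depend on $\theta$. Let $\theta\to0$ along a sequence. ∎

**Proof of Lemma 5.4.** (a) The rows of $\sqrt nA$ are uniformly thin. Lemma 5.3 with $c_n=\sqrt n$ gives $\|A\mu\|_\infty\to0$.

For the $\ell_1$-norm, put $\tau=n^{1/8}$ and

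$$
\mu_i'=\mu_i\mathbf 1\{|\mu_i|\le\tau\}-E\mu_i\mathbf 1\{|\mu_i|\le\tau\},\qquad \mu''=\mu-\mu'.
$$

Lemma 5.1(a) gives $\|\mu\|_2^2=O(n)$. Therefore

$$
\|A\mu''\|_1\le C\|\mu''\|_1\le C(\|\mu\|_2^2+n\Xi^2)/\tau=O(n^{7/8}).
$$

For large $n$, each row of $A$ has squared Euclidean norm at most $n^{-1/2}$. Hoeffding's inequality gives

$$
\Pr(\|A\mu'\|_\infty>n^{-1/10})\le2n\exp(-n^{1/20}/2).
$$

This is summable, so $\|A\mu'\|_1\le n^{9/10}$ eventually.

(b) The matrix with entries $B_{ij}=(A_{ij}+A_{ji})\mathbf 1\{j<i\}$ is diffuse, and

$$
\mu^TA\mu=\sum_iA_{ii}\mu_i^2+\sum_i(B\mu)_i\mu_i.
$$

The first sum is bounded in absolute value by $\max_i|A_{ii}|\,\|\mu\|_2^2=o(\sqrt n)$. The vector $B\mu$ is thin by (a), and $(B\mu)_i$ depends only on $\mu_1,\dots,\mu_{i-1}$. By Lemma 5.3, the second sum is also $o(\sqrt n)$.

(c) Apply Lemma 5.3 to the thin vector $A^T\mu$, with $X_i=\epsilon_i$ and $\mathcal F_i=\sigma((\mu_j)_{j\ge1},\epsilon_1,\dots,\epsilon_i)$. ∎

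**Proof of Lemma 5.5.** (a) After expansion, each term of $L-\Delta$ and of $MQ-\iota\Delta$ is a product of stable matrices with a diffuse factor. Both matrices are thus diffuse. Moreover,

$$
(L-\Delta)^Tv=-P^T\Delta v-(I-P)^T\Delta Pv,
$$

$$
(MQ-\iota\Delta)^Tv=P^TFv-Q^T\{W^Tv+(I-W)^TWv\}.
$$

These vectors are thin by (B1) and (B4)(i). Now use $\Gamma=(MQ-\iota\Delta)-\iota(L-\Delta)$.

(b) By (B2) and (B3), the vectors $\tilde g,\tilde g^c,\tilde h,\tilde h^c$ have maximum norm $o(n^{-1/4})$. The same is true of $f=\tilde g-(I-W)F\tilde g^c$, and hence of

$$
Lg=(I-P)^T\Delta\tilde g^c,\qquad MQg=(I-W)^Tf,
$$

$$
L^Th=(I-P)^T\Delta\tilde h^c,\qquad (MQ)^Th=Q^T(I-W)^T\tilde h.
$$

These four vectors are therefore thin. Next,

$$
\xi^TLg=v^T\Delta\tilde g^c+(\tilde h^c-Pv)^T\Delta\tilde g^c,
$$

$$
\xi^TMQg=v^T\tilde g-v^TF\tilde g^c+(W^Tv)^TF\tilde g^c+(\tilde h-Wv)^Tf.
$$

The terms $v^T\Delta\tilde g^c$, $v^T\tilde g$ and $v^TF\tilde g^c$ are $o(\sqrt n)$ by (B4)(ii). Each remaining term pairs a vector of $\ell_1$-norm $O(n^{3/4})$ with one of maximum norm $o(n^{-1/4})$, so it is also $o(\sqrt n)$.

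(c) For $V=P$ or $V=W$, the vector

$$
\rho_V:=(I-V)x-u=(I-V)h-Vv-V\mu
$$

is thin by (B2)–(B4) and Lemma 5.4(a). So is

$$
Mx-u=(I-W)^T\rho_W-W^Tv-W^T\mu.
$$

Since $\|u\|_2=O(\sqrt n)$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
D_c&=u^T\Delta u-N\Xi^2+O(n^{19/20}),\\
D_*&=u^Tu-\iota N\Xi^2+O(n^{19/20}),\\
G&=u^TFu+O(n^{19/20}).
\end{aligned}
$$

The leading terms cancel in $H$, because $F+\iota\Delta=I$. Finally, apply Lemma 5.1(a) with $r=1$ to $u_i^2-v_i^2-\Xi^2$ and to $\delta_i(u_i^2-v_i^2-\Xi^2)$. Together with (B1), this gives the claims about $D_c$ and $D_*$. ∎

**Proof of Lemma 5.6.** For all real $\zeta$ and $\alpha$, the triangle inequality gives

$$
\Pr(|\alpha||X_1-X_2|>2\lambda)\le2\Pr(|\zeta+\alpha X_1|>\lambda).
$$

Hence $\sum_n\Pr(|Y_n|>\lambda_n\mid X_1,\dots,X_{n-1})=\infty$ a.s. Lévy's conditional Borel–Cantelli lemma (see [16]) gives the conclusion. ∎

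**Proof of Lemma 5.7.** Almost surely, $\max_{i\le n}|X_i|\le q_n$ for large $n$. Also, $X^*$ has finite moments of all orders below $p$, including the second. Put $\tau_n=q_n/\log n$ and choose $p'\in(7p/8,p)$. Then

$$
EX^*\mathbf 1\{X^*>\tau_n\}\le C\tau_n^{1-p'}=O(q_nn^{-7/8})=O(n^{-1/8}m_nq_n). \tag{6.10}
$$

First consider $\sum_ia_iX_i\mathbf 1\{|X_i|\le\tau_n\}$. Its mean is $O(m_nq_n)$ by (6.10), its variance is $O(m_n)$, and its summands are bounded by $Cm_n\tau_n$. By Bernstein's inequality, for a sufficiently large $C'$, its absolute value exceeds $C'(\sqrt{m_n\log n}+m_nq_n)$ with probability $O(n^{-\kappa-2})$.

For the remaining part, put

$$
Y_i=\frac{|a_iX_i|\mathbf 1\{\tau_n<|X_i|\le q_n\}}{Cm_nq_n}\in[0,1].
$$

By (6.10), $\sum_iEY_i=O(n^{-1/8})$. With $\lambda=(\log n)/8$, independence gives

$$
E\exp\Big(\lambda\sum_iY_i\Big)\le\exp\Big(e^\lambda\sum_iEY_i\Big)=O(1).
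$$

Hence $\Pr(\sum_iY_i>8(\kappa+2))=O(n^{-\kappa-2})$. A union bound over $\mathcal V_n$ and the Borel–Cantelli lemma complete the proof. ∎
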